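# When Is Thompson Sampling Consistent? Negative Interference and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling acts on its beliefs about one target, the identity of the best action. The rest of its model is a nuisance. Its frequentist behavior under general priors, in which the actions are dependent and the truth has no atom, is an open problem. We address this problem for a fixed environment with finitely many actions. Nuisance parameters can make the posterior probability of the best action decay polynomially while other actions are played. We control this decay by an exponent $\gamma$ that can be read from the prior. If $\gamma<1$, regret is almost surely logarithmic and its expectation is at most $T^{\gamma+o(1)}$. If the prior is only known to have local dimension at most $d$ on each group of tied suboptimal actions, the worst-case exponent is exactly $\min(1,d/2)$, and for $d>2$ the best action may never be played. For two Gaussian actions, a deterministic criterion decides consistency for each individual prior, except at its critical value. Failure occurs with a standard prior: a five-armed normal model with a half-Cauchy scale has linear regret in a fixed environment.

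## 1 INTRODUCTION

Thompson sampling plays each action with the posterior probability that it is optimal (Thompson, 1933). Much of its appeal is that any prior can be used, including hierarchical and mixture priors that share information between actions. For passively collected data there is a classical justification for this freedom: the posterior is consistent at every distribution in the Kullback–Leibler support of the prior (Schwartz, 1965).

The corresponding question for Thompson sampling is open. Gopalan et al. (2014) allow dependent actions, but require a finite prior with an atom at the truth. Liu and Li (2016) name structured parameter spaces as the next case to understand. Jaiswal et al. (2023) list frequentist regret under general priors, with finitely many dependent arms, as an open problem.

We approach it through *negative interference*, a concept introduced by Sloman et al. (2024). They show that, with nuisance parameters, an observation can lower the log posterior probability of the true target in expectation. For Thompson sampling, that probability is also the probability of exploring the best action. If it decays like $t^{-\gamma}$, exploration can cease once $\gamma>1$.

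Our results show that:

1. a bound on negative interference gives a bound on regret for any prior (Theorem 4.5);
2. a support condition of Schwartz's kind suffices below local dimension two (Theorem 4.8);
3. this threshold and the regret exponents are optimal (Theorem 4.9);
4. for two Gaussian actions, the sustainable rate of negative interference decides consistency (Theorem 4.11).

Section 5 exhibits the failure in an ordinary hierarchical model.

## 2 PRELIMINARIES

**Notation.** We write $[K]=\{1,\dots,K\}$ and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ and all asymptotic notation may depend on the model, the prior and the environment. The constants do not depend on the horizon $T$.

**General formulation.** In round $t$ the learner plays $A_t\in[K]$ and observes an outcome $Y_t$, which may contain more than the reward. A parameter $\theta\in\Theta$ specifies outcome densities $p(y\mid a,\theta)$ and mean rewards $\mu_a(\theta)$. Outcomes are generated by a fixed $\theta^\star$, with laws $Q_a$, densities $q(y\mid a)$ and mean rewards $\mu_a^\star$. All probabilities and expectations refer to this environment unless stated otherwise.

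Actions with the same true mean form a *level*. The levels, in increasing order of mean, are $S_1,\dots,S_{J+1}$, where $J\ge1$. The actions in $S_{J+1}$ are *optimal*. If $N_a(t)$ counts the plays of $a$ in the first $t$ rounds, the regret is
$$R_T=\sum_a\big(\max_b\mu_b^\star-\mu_a^\star\big)N_a(T).$$

The **Gaussian formulation** is the special case in which $\theta=(\theta_a)_{a\in[K]}$ with $\theta_a\in\mathbb R^{D_a}$. Action $a$ returns $Y\sim\mathcal N(\theta_a,I)$, and the reward is the first coordinate. Any structure linking the actions is expressed through the prior.

**Thompson sampling.** The learner has a prior $\Pi$ and, after $t$ rounds, the exact posterior $\Pi_t$. In round $t+1$ it draws $\theta\sim\Pi_t$ and plays a measurable selection $A(\theta)\in\arg\max_a\mu_a(\theta)$. Random tie-breaking is included by appending an independent coordinate to $\theta$. We call the learner *consistent* if $R_T=o(T)$ almost surely.

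**Negative interference.** Take $A(\theta)$ as the target, and let $\Theta^\star=\{\theta:A(\theta)\in S_{J+1}\}$. Let $P_t(\cdot\mid a)$ be the posterior predictive law, and let $P_t(\cdot\mid a,\Theta^\star)$ be that law conditioned on $\Theta^\star$. By the decomposition of Sloman et al. (2024, Proposition 4.1), playing $a$ changes $\log\Pi_t(\Theta^\star)$ in expectation by
$$\mathrm{KL}\big(Q_a\,\|\,P_t(\cdot\mid a)\big)-\mathrm{KL}\big(Q_a\,\|\,P_t(\cdot\mid a,\Theta^\star)\big),\tag{1}$$
when both terms are finite. The second term is the bias that the nuisance prior induces in the likelihood of the true target. Interference is negative when this term is the larger one.

We work with the accumulated versions of the two terms. Define
$$Z_t(B)=\int_B\prod_{s\le t}\frac{p(Y_s\mid A_s,\theta)}{q(Y_s\mid A_s)}\,d\Pi(\theta),$$
so that $\Pi_t(B)=Z_t(B)/Z_t(\Theta)$. The two terms of (1) are the expected increments of $-\log Z_t(\Theta)$ and $-\log Z_t(\Theta^\star)$.

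As a guide to what follows, suppose that a wrong hypothesis predicts the played actions exactly, while the correct one must estimate $d$ nuisance coordinates. The cost of that estimation is about $\frac d2\log t$ (Clarke and Barron, 1990). One therefore expects $\Pi_t(\Theta^\star)\approx t^{-d/2}$, which is summable when $d>2$.

## 3 RELATED WORK

**Independent priors and Bayesian regret.** Logarithmic frequentist regret is known for standard independent priors (Agrawal and Goyal, 2012; Kaufmann et al., 2012; Mazumdar et al., 2020). Honda and Takemura (2014) show that some improper priors give polynomial regret when the variance is unknown. For bounded rewards, Bayesian regret is $O(\sqrt{KT})$ under any prior (Bubeck and Liu, 2013; see also Russo and Van Roy, 2014). Such a bound says nothing about an individual environment of prior mass zero.

**Priors with an atom at the truth.** The closest work is that of Gopalan et al. (2014), who prove high-probability logarithmic regret for finite priors. Leike et al. (2016) prove asymptotic optimality for countable classes. Liu and Li (2016) obtain sharp dependence on the mass of the atom for two models and two actions. An atom is the case $d=0$ of Theorem 4.8, although that theorem does not recover their constants. The gap between typical and expected regret is related to the heavy regret tails studied by Fan and Glynn (2021).

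**Under-exploration and its remedies.** Known lower bounds often let the dimension grow or let the instance depend on the horizon (Hamidi and Bayati, 2020; Zhang and Combes, 2021; Simchowitz et al., 2021). In ours, the prior and the environment stay fixed as $T\to\infty$. Other work obtains guarantees by tempering or tilting the posterior (Zhang, 2022; Jaiswal et al., 2023, 2026; Li et al., 2026). We study the unmodified algorithm.

**Posterior consistency and proof techniques.** Diaconis and Freedman (1986) show that an infinite-dimensional nuisance parameter can make a posterior inconsistent. Our examples are finite-dimensional, and the failure comes from the learner's choice of data. We use tests, evidence lower bounds and ratios of prior masses as in Schwartz (1965) and Ghosal et al. (2000). Separating often-played from rarely-played actions follows Agrawal and Goyal (2012). The supermartingale $Z_t$ extends the inverse-posterior martingale of Liu and Li (2016).

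## 4 ANALYZING THE CONSISTENCY OF THOMPSON SAMPLING

Our results address four questions. How much regret can a given amount of interference cause? What does prior mass near the truth guarantee by itself? Can these guarantees be improved? What happens for one particular prior? All proofs are in Appendix A.

We make two assumptions throughout.

**Assumption 4.1 (Regular likelihood).** For each action $a$ there is a measurable $\rho_a:\Theta\to[0,\infty]$ with the following properties.

- **(a)** If $\rho_a(\theta)\le1$ and $s\ge1$, then $\mathbb E_{Y\sim Q_a}\big[(q(Y\mid a)/p(Y\mid a,\theta))^s\big]\le e^{s(s+1)\rho_a(\theta)^2}$.
- **(b)** For all $n\ge1$ and $\epsilon\in(0,1]$, some test based on $n$ outcomes of $a$ separates $Q_a$ from $\{\theta:\rho_a(\theta)>\epsilon\}$ with both errors at most $(n+1)^Ce^{-cn\epsilon^2}$.
- **(c)** $\mu_a(\theta)\to\mu_a^\star$ as $\rho_a(\theta)\to0$.

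*Remark.* In the Gaussian formulation we take $\rho_a(\theta)=|\theta_a-\theta_a^\star|$. If outcomes lie in a finite set and determine the reward, a multiple of the Hellinger distance works (Appendix A.1). This covers Bernoulli bandits, and also policies in a finite episodic decision process.

For radii $\boldsymbol\epsilon\in(0,\infty]^K$, define the box
$$B(\boldsymbol\epsilon)=\{\theta:\rho_a(\theta)\le\epsilon_a\text{ for all }a\}.$$

**Assumption 4.2 (Polynomial prior mass).** For some $M>0$, $\Pi(B(\eta,\dots,\eta))\ge c\eta^M$ for all $\eta\in(0,1]$.

Under these assumptions there are only two kinds of long-run behavior.

**Proposition 4.3 (All or nothing).** *Almost surely, either $R_T=O(\log T)$, or the optimal actions are played only $O(\log T)$ times in the first $T$ rounds.*

**Regret under bounded interference.** Playing suboptimal actions confines the posterior to a box that is unconstrained in the optimal actions. The next definition measures how much of that box's prior mass is approximately correct about every action.

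**Definition 4.4 (Interference exponent).** Put $\bar\epsilon_a=\min(\epsilon_a,1)$ and $\underline\epsilon=\min_a\bar\epsilon_a$. The exponent $\gamma$ is the infimum of the $g\ge0$ for which there are $c,M>0$ such that
$$\Pi\big(B(\eta\bar{\boldsymbol\epsilon})\big)\ \ge\ c\,\eta^M\,\underline\epsilon^{\,2g}\,\Pi\big(B(\boldsymbol\epsilon)\big)\tag{2}$$
for all $\eta\in(0,1]$ and all $\boldsymbol\epsilon$ with $\epsilon_a=\infty$ on the optimal actions.

**Theorem 4.5 (Interference bounds regret).** *If $\gamma<1$, then $R_T=O(\log T)$ almost surely and $\mathbb ER_T\le T^{\gamma+o(1)}$.*

The theorem also limits how many environments can be affected.

**Corollary 4.6 (Size of the exceptional set).** *In the Gaussian formulation, let $D=\sum_aD_a$. Suppose that $\Pi$ dominates a positive multiple of Lebesgue measure on each bounded set. For $0\le g\le D/2$, the environments with $\gamma>g$ have Hausdorff dimension at most $D-2g$. In particular, regret is almost surely logarithmic outside a set of dimension at most $D-2$.*

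The bound $D-2$ cannot be lowered in general (Appendix B.4).

**A support condition.** Inequality (2) needs both upper and lower bounds on prior mass. Schwartz's theorem needs only lower bounds, as does the following condition.

**Definition 4.7 (Thickness).** For $d\ge0$, the prior is *$d$-thick* if there are $c,M>0$ such that
$$\Pi(B(\boldsymbol\epsilon))\ \ge\ c\,r_{J+1}^M\prod_{j\le J}r_j^{\,d}$$
whenever $\boldsymbol\epsilon$ assigns a common radius $r_j\in(0,1]$ to the actions in each level $S_j$.

**Theorem 4.8 (Consistency below dimension two).** *If $\Pi$ is $d$-thick with $d<2$, then $R_T=O(\log T)$ almost surely and $\mathbb ER_T\le T^{d/2+o(1)}$.*

Applying Theorem 4.5 directly would give only the exponent $Jd/2$, because each suboptimal level contributes to the interference. The proof of Theorem 4.8 shows that these contributions do not add up. Staying on one level is itself improbable, and this cost outweighs the help it gives to a later level.

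In the Gaussian formulation, a prior that dominates a positive multiple of Lebesgue measure near $\theta^\star$ is $d^\star$-thick, where
$$d^\star=\max_{j\le J}\sum_{a\in S_j}D_a .$$

**Extent of the failure.** Both the exponent and the threshold are optimal.

**Theorem 4.9 (Matching lower bounds).** *Consider the Gaussian formulation with uniform tie-breaking, and any $\theta^\star$ with a unique optimal action. For all $d,\delta>0$ there is a $d$-thick prior such that:*

- **(a)** *if $d\le2$, then $\mathbb ER_T\ge T^{d/2-\delta}$ for all large $T$;*
- **(b)** *if $d>2$, then with positive probability the optimal action is never played.*

*If $d=d^\star$, the prior can be chosen to dominate a positive multiple of Lebesgue measure near $\theta^\star$.*

Hence, in every such environment,
$$\sup_{\Pi\ d\text{-thick}}\ \limsup_{T\to\infty}\frac{\log\mathbb ER_T}{\log T}=\min\Big(1,\frac d2\Big).$$
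When $J=1$, $d$-thickness implies $\gamma\le d/2$, so Theorem 4.5 is sharp as well.

For ordinary Gaussian bandits with scalar rewards, and priors dominating a multiple of Lebesgue measure near the truth, this gives three regimes.

- If the suboptimal means are distinct, regret is almost surely logarithmic and the worst-case exponent of expected regret is $1/2$.
- If two suboptimal arms tie, the worst-case exponent is $1$.
- If three tie, the best arm may never be played.

**An exact criterion for two actions.** Take the Gaussian formulation with $K=2$, where action 2 is optimal.

**Definition 4.10 (Sustainable interference).** Let $\bar\pi(n,j)$ be the posterior probability of $\{A=2\}$ after $n$ plays of action 1 and $j$ plays of action 2, with every outcome equal to its true mean. Define
$$\Gamma=\sup_b\ \liminf_{n\to\infty}\frac{\log\big(1/\bar\pi(n,b(n))\big)}{\log n},$$
where $b$ ranges over nondecreasing sequences of nonnegative integers with $b(n)=O(\log n)$.

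The proof shows that $\log\bar\pi$ equals the actual log posterior probability of the target up to $o(\log n)$. Thus $\Gamma$ is the fastest rate at which negative interference can keep accumulating while the best action is played rarely.

**Theorem 4.11 (Two actions).** *If $\Gamma<1$, then $R_T=O(\log T)$ almost surely. If $\Gamma>1$, then with positive probability action 2 is played only $O(\log T)$ times, and regret is linear.*

## 5 ILLUSTRATING THE PROBLEM

We give three settings in the Gaussian formulation. Details are in Appendix B.

**A linear model without interference.** Let $\theta_a=X_a\beta$ with $\beta\in\mathbb R^p$. Suppose the prior density of $\beta$ is bounded below near $\beta^\star$ and is at most $C(1+|\beta|)^{-p-1}$ everywhere. Then $\gamma=0$, whatever the dimension and the ties. So regret is almost surely logarithmic and $\mathbb ER_T\le T^{o(1)}$. High dimension alone does not cause inconsistency.

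**A hierarchical model that stops exploring.** There are $K=k+1$ arms with scalar rewards. The last arm has a known cost, so the prior is centered at $\theta^0=(0,\dots,0,-1)$. Deviations from this center share an unknown scale $\psi$:
$$\theta=\theta^0+\psi\zeta,\qquad\zeta\sim\mathcal N(0,I_K).$$
The nuisance parameter $\psi>0$ is independent of $\zeta$. Its density $h$ satisfies $c\psi^{\kappa-1}\le h(\psi)\le C\psi^{\kappa-1}$ on $(0,1]$ for some $\kappa>0$. The environment is $\theta^\star=(0,\dots,0,1)$: the free arms have no effect, and the costly arm is worth its cost.

**Proposition 5.1.** *If $k<\kappa+2$, then $R_T=O(\log T)$ almost surely and $\mathbb ER_T\le T^{\max(k-\kappa,0)/2+o(1)}$. If $k>\kappa+2$, then with positive probability the best arm is never played.*

The half-Cauchy prior recommended by Gelman (2006) has $\kappa=1$. It is therefore consistent here with three arms and inconsistent with five. Observing the free arms convinces the learner that $\psi$ is tiny, and it concludes that the costly arm cannot be worth playing. This prior has an everywhere positive density, and its draws almost surely have no ties.

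**Endless exploration is not enough.** Let $D_1=3$, $D_2=1$ and $\theta^\star=(\mathbf 0,1)$. Let $\Pi$ be the equal mixture of $\mathcal N(0,I_4)$ and point masses at $(\mathbf 0,-1)$ and $(\mathbf 0,5)$. The best action is then played infinitely often, almost surely. Nevertheless $\Gamma\ge9/8$, so regret is linear with positive probability.

## 6 CONCLUSION

Thompson sampling inherits a guarantee of Schwartz's kind below local dimension two, and can lose it above that dimension. The cause is negative interference from nuisance parameters, accumulated along the actions that the learner prefers.

Our results concern finitely many actions and a fixed environment, and the hidden constants can be large. The lower bounds and the exact criterion are proved for Gaussian outcomes. At $d=2$ we determine the worst-case exponent of expected regret but not the almost-sure behavior, and we do not decide the case $\Gamma=1$. An exact criterion for individual priors with three or more actions remains open.

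## References

- S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.
- S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*, 2013.
- B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*, 36, 1990.
- P. Diaconis and D. Freedman. On the consistency of Bayes estimates. *Ann. Statist.*, 14, 1986.
- L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- A. Gelman. Prior distributions for variance parameters in hierarchical models. *Bayesian Analysis*, 1, 2006.
- S. Ghosal, J. K. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 28, 2000.
- A. Gopalan, S. Mannor and Y. Mansour. Thompson sampling for complex online problems. *ICML*, 2014.
- N. Hamidi and M. Bayati. On worst-case regret of linear Thompson sampling. arXiv:2006.06790, 2020.
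- J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*, 2014.
- P. Jaiswal, D. Pati, A. Bhattacharya and B. K. Mallick. Generalized regret analysis of Thompson sampling using fractional posteriors. arXiv:2309.06349, 2023.
- P. Jaiswal, D. Pati, A. Bhattacharya and B. K. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999, 2026.
- E. Kaufmann, N. Korda and R. Munos. Thompson sampling: an asymptotically optimal finite-time analysis. *ALT*, 2012.
- J. Leike, T. Lattimore, L. Orseau and M. Hutter. Thompson sampling is asymptotically optimal in general environments. *UAI*, 2016.
- X. Li, Q. Zhao and Q. Gu. High-probability regret bounds for Feel-Good Thompson sampling. arXiv:2610.19513, 2026.
- C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. *ALT*, 2016.
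- E. Mazumdar, A. Pacchiano, Y. Ma, P. Bartlett and M. Jordan. On Thompson sampling with Langevin algorithms. arXiv:2002.10002, 2020.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 39, 2014.
- L. Schwartz. On Bayes procedures. *Z. Wahrscheinlichkeitstheorie*, 4, 1965.
- M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*, 2021.
- S. J. Sloman, A. Bharti, J. Martinelli and S. Kaski. Bayesian active learning in the presence of nuisance parameters. *UAI*, 2024.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.
- R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*, 2021.
- T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 4, 2022.

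# Supplementary Material

Appendix A proves the results of Section 4. Appendix B treats the examples.

## A PROOFS OF MATHEMATICAL RESULTS

### A.1 DEFINITIONS AND STANDARD FACTS

We draw all outcomes in advance, in independent *stacks*: the $i$th play of $a$ returns $Y_{a,i}\sim Q_a$. For a deterministic count vector $\mathbf n$, put
$$\ell_{a,n}(\theta)=\prod_{i\le n}\frac{p(Y_{a,i}\mid a,\theta)}{q(Y_{a,i}\mid a)},\qquad Z_{\mathbf n}(B)=\int_B\prod_a\ell_{a,n_a}\,d\Pi .$$
Then $Z_t=Z_{N(t)}$. For fixed $B$, the process $Z_t(B)$ is a nonnegative supermartingale started at $\Pi(B)$.

We use three standard facts.

- **Ville's inequality.** A nonnegative supermartingale started at $z$ ever reaches $x$ with probability at most $z/x$.
- **Lévy's Borel–Cantelli lemma.** Where the conditional probabilities of adapted events have a divergent sum, the number of events that have occurred is almost surely asymptotic to the partial sums.
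- **Iterated logarithm.** In the Gaussian formulation, let $u_a=\theta_a-\theta_a^\star$ and $\xi_a(n)=n^{-1/2}\sum_{i\le n}(Y_{a,i}-\theta_a^\star)$, with $\xi_a(0)=0$. Almost surely, for all large $t$, every coordinate of every $\xi_a(n)$ with $n\le t$ is at most $x_t=2\sqrt{\log\log t}$ in absolute value.

In the Gaussian formulation we also have
$$\log\ell_{a,n}(\theta)=\sqrt n\,\langle\xi_a(n),u_a\rangle-\tfrac n2|u_a|^2.\tag{3}$$

*Verifying Assumption 4.1.* For Gaussian outcomes, the moment in (a) equals $e^{s(s+1)\rho_a^2/2}$, and the sample mean gives the test.

For finite outcome sets, let $H^2=\sum_y(\sqrt p-\sqrt q)^2$, let $q_0$ be the least positive mass of $Q_a$, and take $\rho_a=3H/\sqrt{q_0}$. If $\rho_a\le1$, then $|\log(q/p)|\le4H/\sqrt{q_0}$ on the support of $Q_a$, and $\mathrm{KL}(q\|p)\le3H^2$. Hoeffding's lemma gives (a). For (b), threshold the Hellinger distance from the empirical law to $Q_a$, and use the method of types with $\mathrm{KL}\ge H^2$. Part (c) is immediate in both cases.

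### A.2 A GOOD EVENT

Let $\Delta$ be the smallest nonzero difference between true means. Choose $\eta_0\le1/2$ such that $\rho_a(\theta)\le\eta_0$ implies $|\mu_a(\theta)-\mu_a^\star|<\Delta/2$. Let $m=m_T=\lceil C_0\log T\rceil$ and $w=(2K+1)m$. Define two boxes.

- $B^-_{\mathbf n}$ has radii $\eta_0(n_a+1)^{-1/2}$. By the choice of $\eta_0$, it is contained in $\Theta^\star$.
- $B^+_{\mathbf n}$ has radius $\eta_0\sqrt{m/n_a}$ where $n_a\ge m$, and radius $\infty$ elsewhere.

**Lemma A.1.** *For large enough $C_0$, there is an event $\mathcal G_T$ of probability $1-O(T^{-2})$ on which the following hold.*

- **(a)** *For all $\mathbf n\in\{0,\dots,T\}^K$, $\ Z_{\mathbf n}(\Theta^\star)\ge e^{-(3K+3)\sqrt{\log T}}\,\Pi(B^-_{\mathbf n})$.*
- **(b)** *For all such $\mathbf n$, $\ Z_{\mathbf n}(\Theta\setminus B^+_{\mathbf n})\le T^{-3}Z_{\mathbf n}(\Theta)$.*
- **(c)** *Up to round $T$, no action is played once both it and some action of a higher level have $m$ plays.*
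- **(d)** *For all $H\subseteq[K]$ and $0\le s<t\le T$,*
$$\sum_{i=s}^{t-1}\Pi_i(A\in H)\le2\,\#\{s<i\le t:A_i\in H\}+m.$$

*Proof.* (a) Fix $\mathbf n$, and let $B=B^-_{\mathbf n}$ and $s=\sqrt{\log T}\ge1$. By Jensen's inequality and Assumption 4.1(a),
$$\mathbb E\big[(Z_{\mathbf n}(B)/\Pi(B))^{-s}\big]\le e^{Ks(s+1)}\le T^{2K}.$$
By Markov's inequality, the claim fails at $\mathbf n$ with probability at most $T^{-K-3}$. Take a union bound over $\mathbf n$.

(b) Fix $\mathbf n$ and an action with $n_a\ge m$. Apply Assumption 4.1(b) with $\epsilon=\eta_0\sqrt{m/n_a}$. The errors are at most $\alpha=(T+1)^Ce^{-c\eta_0^2m}$. If $F$ is the event that the test accepts $Q_a$, a change of measure gives
$$\mathbb E\big[\mathbf 1_F\,Z_{\mathbf n}(\rho_a>\epsilon)\big]\le\alpha.$$
So $Z_{\mathbf n}(\rho_a>\epsilon)\le\sqrt\alpha$ with probability at least $1-\alpha-\sqrt\alpha$. By (a) and Assumption 4.2, $Z_{\mathbf n}(\Theta)\ge T^{-M}$ for large $T$. For large $C_0$, a union bound over $\mathbf n$ and $a$ proves the claim.

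(c) The probability that (b) holds while some posterior draw up to round $T$ falls outside the current box $B^+$ is at most $T^{-2}$. A draw inside that box has means within $\Delta/2$ of the truth on all actions with at least $m$ plays. It therefore ranks such actions correctly across levels.

(d) An indicator $X$ with conditional mean $\pi$ has $\mathbb E e^{\pi/2-X}\le1$. Multiplying over rounds, each inequality fails with probability at most $e^{-m/2}$. There are at most $2^KT^2$ inequalities. ∎

### A.3 PROOF OF PROPOSITION 4.3

Let $\tau_T$ be the first time at which some optimal action has $m_T$ plays, capped at $T$. Almost surely, $\mathcal G_T$ holds for all large powers of two $T$.

Suppose that $\tau_T\le T/2$ for one such large $T$. By Lemma A.1(c), a suboptimal action is played in $(T/2,T]$ only while it has fewer than $m_T$ plays. Hence
$$N_a(T)\le\max\{N_a(T/2),m_T\}\quad\text{for every suboptimal }a.$$
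Also, at least $T/2-Km_T\ge Km_{2T}$ of these rounds play optimal actions, so $\tau_{2T}\le T$. By induction, $R_T=O(\log T)$.

The only other possibility is that $\tau_T>T/2$ for all large powers of two. In that case the optimal actions are played $O(\log T)$ times. ∎

This argument reduces both upper bounds to a tail estimate.

**Lemma A.2.** *Suppose $g\in[0,1)$ and, uniformly in $1\le n\le T$,*
$$\mathbb P(\mathcal G_T,\ \tau_T\ge n)\le T^{o(1)}n^{g-1}.\tag{4}$$
*Then $R_T=O(\log T)$ almost surely and $\mathbb ER_T\le T^{g+o(1)}$.*

*Proof.* On $\mathcal G_T$, Lemma A.1(c) gives $R_T\le C(\tau_T+Km)$. Summing (4) over $n$ bounds the expectation. Moreover $\mathbb P(\tau_T>T/2)\to0$, so the second possibility above has probability zero. ∎

### A.4 PROOF OF THEOREM 4.5

Fix $g\in(\gamma,1)$. We prove (4); the theorem follows by letting $g$ decrease to $\gamma$.

Suppose $\mathcal G_T$ holds and $\tau_T\ge n$. The first $n$ rounds contain at most $Km$ optimal plays. By Lemma A.1(d), some $t<n$ has $\Pi_t(\Theta^\star)\le w/n$. Let $\mathbf n=N(t)$. Let $\boldsymbol\epsilon$ be the radii of $B^+_{\mathbf n}$, with each finite radius rounded up to a power of two.

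Since $t<\tau_T$, we have $\epsilon_a=\infty$ on the optimal actions. Since all counts are below $n$, we have $\underline\epsilon\ge\eta_0n^{-1/2}$. With $\eta=\eta_0/(4\sqrt m)$, comparing radii gives $B(\eta\bar{\boldsymbol\epsilon})\subseteq B^-_{\mathbf n}$.

Lemma A.1(b), Lemma A.1(a) and (2) now give
$$Z_t(B(\boldsymbol\epsilon))\ \ge\ \tfrac12Z_t(\Theta)\ \ge\ \frac n{2w}Z_t(\Theta^\star)\ \ge\ T^{-o(1)}\,n\,\Pi(B^-_{\mathbf n})\ \ge\ T^{-o(1)}\,n^{1-g}\,\Pi(B(\boldsymbol\epsilon)).$$
For each fixed $\boldsymbol\epsilon$, Ville's inequality bounds the probability that this ever happens by $T^{o(1)}n^{g-1}$. There are $O(\log^KT)$ possible vectors $\boldsymbol\epsilon$, which proves (4). ∎

### A.5 PROOF OF COROLLARY 4.6

Put $v(\boldsymbol\epsilon)=\prod_a\bar\epsilon_a^{\,D_a}$. The left side of (2) is at least $c\eta^Dv(\boldsymbol\epsilon)$. So if $\gamma>g$ at $\theta^\star$, the ratio
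$$\Pi(B(\boldsymbol\epsilon))\,\underline\epsilon^{\,2g}/v(\boldsymbol\epsilon)$$
is unbounded. It remains unbounded when radii below one are rounded up to powers of two and the other radii are set to $\infty$. Therefore, for infinitely many $i$, the ratio is at least one for some such vector with $\underline\epsilon=2^{-i}$.

Fix one such vector, and consider the centers in a bounded set at which the ratio is at least one. A maximal family of them with disjoint boxes has at most $2^{-2gi}/v(\boldsymbol\epsilon)$ members. The doubled boxes cover all these centers. Within the bounded set, each doubled box is covered by $O(v(\boldsymbol\epsilon)2^{iD})$ balls of radius $2^{-i}$.

There are $O(i^K)$ vectors for each $i$, so $O(i^K2^{i(D-2g)})$ balls suffice in total. The set of points covered for infinitely many $i$ thus has Hausdorff dimension at most $D-2g$. For the last claim, let $g$ increase to one and apply Theorem 4.5. ∎

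### A.6 PROOF OF THEOREM 4.8

We prove (4) with $g=d/2$. We may assume $n\ge4Kw$, since otherwise (4) is trivial.

**Stages.** Let $t_0=0$. For $j\in[J]$, let $t_j$ be the first time at which some action above level $j$ has $m$ plays, capped at $T$. Then $t_J=\tau_T$. *Stage $j$* consists of the rounds in $(t_{j-1},t_j]$, and we denote its length by $T_j$.

On $\mathcal G_T$, any action outside $S_j$ that is played in stage $j$ has fewer than $m$ previous plays. For higher levels this follows from the definition of $t_j$, and for lower levels from Lemma A.1(c). This has two consequences.

- Stage $j$ contains at most $Km$ plays outside $S_j$.
- Up to time $\tau_T$, each action in $S_j$ has at most $T_j+m$ plays, and each optimal action has at most $m$.

Call stage $j$ *long* if $T_j\ge4w$. Let $j_1<\dots<j_I$ be the long stages, and let $n_i$ be the power of two with $n_i\le T_{j_i}<2n_i$. We call the list $(j_i,n_i)_{i\le I}$ the *pattern*. There are $O(\log^KT)$ possible patterns. If $\tau_T\ge n$, then $I\ge1$ and $\max_in_i\ge n/(2K)$.

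**One supermartingale across the stages.** Fix a pattern. Put $\Theta_i=\{A\in S_{j_i}\}$ for $i\le I$, and $\Theta_{I+1}=\Theta^\star$. These sets are disjoint.

Let $\sigma_0=0$. Let $\sigma_i$ be the first $t\ge\sigma_{i-1}$ with $\Pi_t(\Theta_i)\ge1-w/n_i$, capped at $T$. These are bounded stopping times. With the convention $0/0=0$, optional stopping applied to each factor in turn shows that
$$W=\prod_{i=1}^I\frac{Z_{\sigma_i}(\Theta_i)}{Z_{\sigma_{i-1}}(\Theta_i)}\qquad\text{satisfies}\qquad\mathbb EW\le1.$$

Now suppose that $\mathcal G_T$ holds and that the fixed pattern is the realized one. By Lemma A.1(d), some $t\in[t_{j_i-1},t_{j_i})$ has $\Pi_t(\Theta_i)\ge1-w/n_i$. By induction, $\sigma_i<t_{j_i}$ for every $i$.

Since $w/n_i\le1/2$, it follows that
$$Z_{\sigma_i}(\Theta_i)\ge\frac{n_i}{2w}\,Z_{\sigma_i}(\Theta_{i+1}).$$
Pair each numerator of $W$ with the next denominator, and use $Z_0(\Theta_1)\le1$. This gives
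$$W\ \ge\ Z_{\sigma_I}(\Theta^\star)\prod_{i=1}^I\frac{n_i}{2w}.$$

At time $\sigma_I$, each action in $S_{j_i}$ has at most $3n_i$ plays, and every other action has at most $5w$. Lemma A.1(a) and thickness therefore give
$$Z_{\sigma_I}(\Theta^\star)\ge T^{-o(1)}\prod_in_i^{-d/2}.$$
As $d<2$, on the event $\tau_T\ge n$ we obtain
$$W\ \ge\ T^{-o(1)}\prod_in_i^{1-d/2}\ \ge\ T^{-o(1)}n^{1-d/2}.$$
Markov's inequality and a union bound over patterns prove (4). ∎

### A.7 PROOF OF THEOREM 4.9

**The prior.** Let $a^\star$ be the optimal action. Let $S$ be a suboptimal level attaining the maximum that defines $d^\star$, and let $\mu_S$ be its mean. Obtain $\theta^0$ from $\theta^\star$ by setting the mean reward of every action outside $S$ to $\mu_S-1$. Put $\lambda=|\theta^0_{a^\star}-\theta^\star_{a^\star}|>1$.

Fix a small $r<\min(\Delta/2,1/4)$. Let $\Lambda$ be a probability measure on $B(r,\dots,r)$ under which $\theta_S$ is independent of the other coordinates and
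$$\Lambda(|\theta_S-\theta_S^\star|\le\epsilon)\le C\epsilon^d.$$
For general $d$, give $\theta_S-\theta^\star_S$ the radial law with $\Lambda(|\theta_S-\theta_S^\star|\le\epsilon)=(\epsilon/r)^d$ for $\epsilon\le r$, and fix the other coordinates at their true values. For $d=d^\star$, take the uniform law on $B(r,\dots,r)$ instead. In both cases, $\Pi=\frac12(\delta_{\theta^0}+\Lambda)$ is $d$-thick.

**The posterior odds.** A draw from the $\Lambda$ component plays $a^\star$. A draw of $\theta^0$ plays a uniformly random element of $S$. Generate these tie-breaks in advance, and condition on them and on the stacks.

The learner's state is then a pair $(n,j)$, counting plays in $S$ and plays of $a^\star$. The odds of playing $a^\star$ next are $U_nV_j$, where
$$U_n=\int\prod_{a\in S}\ell_{a,n_a}\,d\Lambda,\qquad V_j=\frac{\int\ell_{a^\star,j}\,d\Lambda}{\ell_{a^\star,j}(\theta^0)},$$
and $n_a$ counts occurrences of $a$ among the first $n$ tie-breaks.

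By (3), $\log\ell_{a,n_a}\le|\xi_a(n_a)|^2-n_a|u_a|^2/4$. Almost surely, $\min_{a\in S}n_a\ge n/(2|S|)$ for large $n$. The small-ball bound gives $\int e^{-x|u_S|^2}d\Lambda\le Cx^{-d/2}$. With the iterated logarithm bound, we conclude that
$$U_n\le n^{-d/2+o(1)}\quad\text{almost surely}.\tag{5}$$

**Part (b).** Since $V_0=1$, the conditional probability of never playing $a^\star$ is $\prod_{n\ge0}(1+U_n)^{-1}$. For $d>2$ this is almost surely positive, by (5).

**Part (a).** Put $\beta=1-d/2+\delta/2$ and
$$j=\left\lceil\frac{2\beta\log T}{(\lambda-2r)^2-r^2}\right\rceil.$$
Let $E$ be the event that the average of the first $j$ outcomes of $a^\star$ is within $r$ of $\theta^0_{a^\star}$. On $E$, the $a^\star$ coordinate of every point in the support of $\Lambda$ is at distance at least $\lambda-2r$ from this average. Hence $V_j\le T^{-\beta}$ on $E$.

A Gaussian change of measure and the symmetry of the ball give
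$$\mathbb P(E)\ \ge\ e^{-j\lambda^2/2}\,\mathbb P\big(|\mathcal N(0,I/j)|\le r\big)\ \ge\ T^{-\beta-\delta/4},$$
provided that $r$ is small enough in terms of $\delta$ and $T$ is large.

The event $E$ is independent of $(U_n)$, and $T^{-\beta}\sum_{n\le T}U_n\to0$ almost surely by (5). So for large $T$, with probability at least $\mathbb P(E)/2$,
$$\sum_{n\le T}U_nV_j\le\tfrac12.$$
Each state is visited at most once. The left side therefore bounds the conditional probability that $a^\star$ is played more than $j$ times by round $T$. Thus
$$\mathbb ER_T\ \ge\ \tfrac14\,\Delta\,(T-j)\,T^{-\beta-\delta/4}\ \ge\ T^{d/2-\delta}$$
for large $T$. ∎

### A.8 PROOF OF THEOREM 4.11

Let $\pi(n,j)$ be the actual posterior probability of $\Theta^\star=\{A=2\}$ at counts $(n,j)$.

**Removing the noise.** Fix $\delta\in(0,1/3)$. We claim that almost surely, for all large $n$, all $j\le n$ and all $n'$ with $|n'-n|\le\delta n$,
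$$|\log\pi(n,j)-\log\bar\pi(n',j)|\le7M\delta\log n.\tag{6}$$

Let $f=\exp(-n'|u_1|^2/2-j|u_2|^2/2)$ and $z=(|\xi_1(n)|^2+|\xi_2(j)|^2)/(2\delta)$. By (3) and Young's inequality,
$$e^{-z}f^{1+3\delta}\le\ell_{1,n}\ell_{2,j}\le e^zf^{1-3\delta}.$$
For $B\in\{\Theta,\Theta^\star\}$, let $\bar Z(B)=\int_Bf\,d\Pi$. Jensen's inequality gives
$$e^{-z}\bar Z(B)^{1+3\delta}\le Z_{(n,j)}(B)\le e^z\bar Z(B)^{1-3\delta}.$$
For large $n$, both sets contain $B(n^{-1/2},n^{-1/2})$. Assumption 4.2 then gives $n^{-M}\le\bar Z(B)\le1$. Since $z=O(\log\log n)$ and $\bar\pi(n',j)=\bar Z(\Theta^\star)/\bar Z(\Theta)$, claim (6) follows.

**The case $\Gamma>1$.** Choose $b$ whose limit inferior in Definition 4.10 exceeds one. By (6) with small $\delta$, $\sum_n\pi(n,b(n))<\infty$ almost surely. Condition on the stacks, and choose $n_0$ such that $\sum_{n\ge n_0}\pi(n,b(n))<1$.

Because $\Gamma>0$, we have $\Pi(A=1)>0$. So the learner reaches the state $(n_0,0)$ with positive probability. Since $b$ is nondecreasing, it can later exceed the curve $j=b(n)$ only by playing action 2 from a state $(n,b(n))$. Each state is visited at most once, so this has probability less than one. With positive probability, therefore, $N_2(t)\le b(N_1(t))=O(\log t)$ for all $t$.

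**The case $\Gamma<1$.** By Proposition 4.3, it suffices to rule out $N_2(t)=O(\log t)$. Consider a sample path with this property on which (6) holds and $\mathcal G_T$ holds for all large powers of two. Lemma A.1(d) gives $\sum_{s<t}\Pi_s(\Theta^\star)=O(\log t)$.

Hence each sufficiently late block $[(1+\delta)^i,(1+\delta)^{i+1})$ contains the first coordinate of a visited state $(n_i,j_i)$ with $\pi(n_i,j_i)\le n_i^{-1+o(1)}$. The $j_i$ are nondecreasing and are $O(\log n_i)$.

Set $b(n)=j_i$ on block $i$, and $b(n)=0$ before these blocks. Then (6) gives $\Gamma\ge1-7M\delta$. For small $\delta$ this contradicts $\Gamma<1$. ∎

## B DETAILS OF ILLUSTRATIVE EXAMPLES

### B.1 LINEAR MODEL

In the coordinates $\beta$, the set $B(\boldsymbol\epsilon)$ is convex and contains $\beta^\star$. Let $F$ be its intersection with the unit ball about $\beta^\star$, and let $v$ be the volume of $F$. Its intersection with the ball of radius $R\ge1$ has volume at most $R^pv$. Summing the density bound over dyadic shells gives $\Pi(B(\boldsymbol\epsilon))\le Cv$.

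For a small constant $c$, shrinking $F$ toward $\beta^\star$ by the factor $c\eta$ gives a subset of $B(\eta\bar{\boldsymbol\epsilon})$ on which the density is bounded below. So $\Pi(B(\eta\bar{\boldsymbol\epsilon}))\ge c'\eta^pv$, and (2) holds with $g=0$.

### B.2 HIERARCHICAL MODEL: PROOF OF PROPOSITION 5.1

**The case $k<\kappa+2$.** The prior density is bounded below on bounded sets. The left side of (2) is therefore at least $c\eta^K\prod_{a\le k}\bar\epsilon_a$. Conditioning on $\psi$ gives
$$\Pi(B(\boldsymbol\epsilon))\le\int\prod_{a\le k}\min\Big(1,\frac{\epsilon_a}\psi\Big)h(\psi)\,d\psi\le\prod_{a\le k}\bar\epsilon_a\Big(1+C\int_0^1\frac{\psi^{\kappa-1}\,d\psi}{\max(\psi,\underline\epsilon)^k}\Big).$$
The last bracket is $O(\underline\epsilon^{-2g})$ for every $g>\max(k-\kappa,0)/2$. Theorem 4.5 now applies.

**The case $k>\kappa+2$.** Consider an auxiliary learner that updates the posterior as usual but draws from it conditionally on $A\le k$. Let $\pi_t=\Pi_t(A=K)$, which is always less than one. Comparing the laws of finite histories and passing to the limit gives
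$$\mathbb P(\text{arm }K\text{ is never played})=\widetilde{\mathbb E}\prod_{t\ge0}(1-\pi_t),$$
where $\widetilde{\mathbb E}$ refers to the auxiliary learner. It suffices to show that $\sum_t\pi_t<\infty$ almost surely for that learner. The estimates below hold almost surely for all large $t$.

Given $\psi$, the arms are independent under the posterior. Arm $K$ has law $\mathcal N(-1,\psi^2)$. Arm $a\le k$ is normal with variance $s_a^2=(N_a+\psi^{-2})^{-1}$ and mean $s_a^2\sqrt{N_a}\,\xi_a(N_a)$. This mean is at most $x_ts_a$ in absolute value.

*Every free arm is played often.* Let $a$ be a least-played free arm, so that $s_a\ge s_b$ for all $b\le k$. Arm $a$ is selected if $\theta_a>x_ts_a$ and every other coordinate lies below its conditional mean. For every $\psi$, this has probability at least
$$2^{-k}\,\mathbb P\big(\mathcal N(0,1)>2x_t\big)\ge(\log t)^{-9}.$$
Conditioning on $A\le k$ only increases the probability of selecting $a$. By Lévy's lemma, at least $t^{1-o(1)}$ of the first $t$ rounds play a least-played free arm.

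Let $\underline N=\min_{a\le k}N_a(t)$. Each arm accounts for at most $\underline N+1$ of those rounds. Hence $\underline N\ge t^{1-o(1)}$.

*The scale collapses.* The posterior density of $\psi$ is proportional to
$$h(\psi)f(\psi)\exp\Big(\sum_{a\le k}\frac{\xi_a(N_a)^2}2\cdot\frac{N_a\psi^2}{1+N_a\psi^2}\Big),\qquad f(\psi)=\prod_{a\le k}(1+N_a\psi^2)^{-1/2}.$$
The exponential factor lies between $1$ and $(\log t)^{2k}$. Put $u=1/\log t$. The function $f$ is decreasing, and
$$f(u)/f(\underline N^{-1/2})\le\big(2/(\underline Nu^2)\big)^{k/2}.$$
The prior mass of $\{\psi\le\underline N^{-1/2}\}$ is at least $c\underline N^{-\kappa/2}$. Therefore
$$\Pi_t(\psi\ge u)\le C(\log t)^{3k}\,\underline N^{-(k-\kappa)/2}\le t^{-(k-\kappa)/2+o(1)}.$$

Given $\psi<u$, the difference $\theta_K-\theta_1$ is normal with mean at most $-1+x_tu\le-1/2$ and variance at most $2u^2$. It is nonnegative with probability at most $e^{-(\log t)^2/16}$.

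Combining the two bounds gives $\pi_t\le t^{-(k-\kappa)/2+o(1)}$, which is summable because $k-\kappa>2$. ∎

### B.3 ENDLESS EXPLORATION

With noise-free outcomes, the two atoms have likelihoods $e^{-2j}$ and $e^{-8j}$ relative to the truth. The Gaussian component has integrated relative likelihood at most $(1+n)^{-3/2}$. Hence
$$\bar\pi(n,j)\le e^{-6j}+e^{2j}(1+n)^{-3/2}.$$
Taking $b(n)=\lfloor\frac3{16}\log n\rfloor$ gives $\Gamma\ge9/8$.

Now fix $j$ and use the actual outcomes. The relative likelihoods of the atoms are positive and do not depend on $n$. That of the Gaussian component tends to zero almost surely as $n\to\infty$, as in (5). So $\inf_n\pi(n,j)>0$, and the learner cannot remain at any fixed $j$ forever.

### B.4 SHARPNESS OF COROLLARY 4.6

Take $K=2$, $D_1=3$ and $D_2=1$. For $\alpha\in(0,1)$, let $F\subset[0,1]^3$ be a self-similar Cantor set of dimension $\alpha$. Its natural probability measure $\nu$ gives mass at least $c\epsilon^\alpha$ to every ball of radius $\epsilon\le1$ centered in $F$. Let
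$$\Pi=\tfrac12\,\mathcal N(0,I_4)+\tfrac12\,\nu\otimes\delta_{-1}.$$
For every $\theta^\star\in F\times(1,\infty)$, comparing the two components gives $\bar\pi(n,0)\le Cn^{-(3-\alpha)/2}$. Thus $\Gamma>1$, and Thompson sampling is inconsistent throughout this set. The set has dimension $\alpha+1$, which approaches $D-2=2$ as $\alpha\to1$.
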